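# The Cost of Joint Convexity in Adversarial Domain Adaptation with Neural Network Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave theory of adversarial domain adaptation needs the source risk to be jointly convex in the predictor and the feature distribution. This is arranged by adding one regularizer for each variable. We ask how large these regularizers must be when the predictor is a neural network, allowing regularizers of any form. For norm-bounded ReLU networks with $L$ hidden layers on $d$-dimensional features, the least total oscillation is always finite. Its order is $\sqrt d$ for $L=1$. For each fixed $L\ge2$, it lies between $d^{(L-1)/2}$ and $d^{L/2}$, up to logarithms. For one hidden layer, we obtain bounds for every continuous activation, and they match for the standard ones. We also show that kernel regularizers cannot convexify ReLU networks when $d\ge4$, and that no bounded regularizers convexify the full Lipschitz ball when $d\ge2$.

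## 1 Introduction

Unsupervised domain adaptation (UDA) trains a predictor together with the distribution of the features it receives, while a critic compares that distribution with a target (Ganin and Lempitsky, 2015). Furuya et al. (2023) formulate this as a minimax problem over functions and measures. The source risk is convex in the predictor and linear in the distribution, but not jointly convex. They restore joint convexity with two regularizers, for instance a squared reproducing kernel Hilbert space (RKHS) norm and a squared maximum mean discrepancy (MMD).

Regularizers change the problem. A minimizer of the regularized objective is optimal for the original one only up to their total oscillation. This raises a question: *what is the smallest oscillation with which any two regularizers can make the source risk jointly convex?*

We study this question for neural networks of arbitrary width. For ReLU networks the answer is polynomial in the dimension, with an exponent that grows at the rate of one half per layer.

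**Contributions**

- **(A)** We show that ReLU networks of every depth can be convexified in every dimension, and we determine the exponent of the cost to within $1/2$ (Section 5.1).
- **(B)** For one hidden layer, we bound the cost above and below by the fourth modulus of smoothness of the activation. This gives the exact orders $\sqrt d$ for ReLU, $\log d$ for ELU, and $1$ for tanh (Sections 5.2 and 6.1).
- **(C)** We prove impossibility results for kernel regularizers and for general Lipschitz predictors, and a convergence result for the convexified problem (Section 6).

## 2 Related Work

The closest result is the sufficient condition of Furuya et al. (2023, Section 6.1.1), which they apply with Gaussian kernels to infinitely smooth predictors. They give no necessary condition and do not verify it for networks. Convex formulations of network training, such as Bach (2017), keep the input distribution fixed. Our work lets both variables move, and our lower bounds apply to all bounded regularizers.

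Kalton et al. (2008) characterize the quadratic forms on a Banach space that are differences of continuous convex functions. They show that quadratic functions do not always suffice for this. Their convex functions need not split between two variables, as ours must. Schölpple and Steinwart (2023) study which function spaces embed in an RKHS, a question related to Proposition 7.

The link between strong convexity and martingales is due to Pisier (1975); see also Srebro et al. (2011). To use it for deep networks, we must pass a martingale inequality through a ReLU. The general contraction inequality of Rakhlin et al. (2015) loses logarithms of the martingale's length, which would give an infinite cost here; see Block et al. (2021) for refinements. The loss in our Lemma 15 is independent of the length.

Several of our tools are known. We use chaining with mutual information (Asadi et al., 2018), covers built from mistake bounds (Zhang, 2002), the Rademacher–Menshov decomposition, Littlewood's mixed-norm argument, and four-wise independence (Alon et al., 1986). For shallow networks we combine hyperplane rounding (Goemans and Williamson, 1995) with the Poisson estimator (Beskos et al., 2006). Daniely and Granot (2019) use unbiased compression of networks to bound generalization error.

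## 3 Preliminary

Let $X$ be the closed Euclidean unit ball of $\mathbb R^d$. We give $\mathcal C(X)$ the supremum norm $\|\cdot\|$, and the set $\mathcal P(X)$ of probability measures the weak topology. We write $\operatorname{osc}F=\sup F-\inf F$.

**Convexity gaps.** For $\alpha\in[0,1]$, put
$$\Gamma_\alpha F(u,u')=\alpha F(u)+(1-\alpha)F(u')-F(\alpha u+(1-\alpha)u'),\qquad \Gamma=\Gamma_{1/2}.$$
We call $F$ strongly convex if $\Gamma_\alpha F(u,u')\ge\frac12\alpha(1-\alpha)\|u-u'\|^2$. Let $H$ and $I$ denote Shannon entropy and mutual information. By Pinsker's inequality, $-H$ is strongly convex for the $\ell_1$ norm.

**Modulus of smoothness.** Let $\Delta^2_\tau\sigma(t)=\sigma(t+\tau)-2\sigma(t)+\sigma(t-\tau)$ and $\Delta_\tau^4=\Delta_\tau^2\Delta_\tau^2$. For an interval $K$, put
$$\omega(\delta;K)=\sup\{|\Delta_\tau^4\sigma(t)|:\ 0\le\tau\le\delta,\ [t-2\tau,t+2\tau]\subset K\}.$$
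We use two standard facts (DeVore and Lorentz, 1993, Chapters 2 and 7). First, $\omega(m\delta;K)\le m^4\omega(\delta;K)$ for $m\in\mathbb N$. Second, by Jackson's theorem, for $n\ge5$ some polynomial of degree at most $n$ is within $C\omega(1/n;[-2,2])$ of a continuous $\sigma$ on $[-2,2]$.

## 4 Problem Setting

Let $S\subset\mathcal C(X)$ be a compact convex set of predictors, and let $\psi_0$ be the true predictor. The regularized UDA objective is
$$R(\psi,\mu)+V(\psi)+W(\mu)+\int\varphi\,d\mu-J^\star_{\nu_0}(\varphi),\qquad R(\psi,\mu)=\frac12\int(\psi-\psi_0)^2d\mu .$$
Here $\varphi$ is the critic, and $J^\star_{\nu_0}$ is the conjugate of a discrepancy from the target distribution $\nu_0$. The objective is convex-concave exactly when $R+V+W$ is convex.

**Definition 1.** A pair of bounded lower semi-continuous functions $V:S\to\mathbb R$ and $W:\mathcal P(X)\to\mathbb R$ is *admissible* if $R+V+W$ is convex on $S\times\mathcal P(X)$. The *cost of joint convexity* is
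$$\kappa(S)=\inf\{\operatorname{osc}V+\operatorname{osc}W:\ (V,W)\text{ is admissible}\},\qquad\inf\emptyset=\infty .$$

**Definition 2.** Let $\mathcal N_0=\{x\mapsto w\cdot x+b:|w|\le1,\ |b|\le1\}$. Given an activation $\sigma$, let $\mathcal N_{L+1}$ be the closed convex hull of
$$\mathcal A_{L+1}=\mathcal N_L\cup\{\pm1\pm\sigma\circ\psi:\psi\in\mathcal N_L\}.$$

Thus $\mathcal N_L$ consists of networks with at most $L$ hidden layers and arbitrary width. Biases are bounded, and the incoming weights of each unit after the first layer are bounded in $\ell_1$. These sets are compact, convex and symmetric.

**Assumption 3.** The activation $\sigma$ is continuous, and $\psi_0$ belongs to the predictor class under consideration.

Our lower bounds in fact hold for every continuous $\psi_0$.

## 5 Convexity Analysis

The two variables interact through the mixed difference
$$D(\psi,\psi';\mu,\mu')=\int\Big(\frac{\psi+\psi'}2-\psi_0\Big)(\psi-\psi')\,d(\mu-\mu').$$
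All the regularizers that we construct satisfy
$$\alpha(1-\alpha)\,|D(\psi,\psi';\mu,\mu')|\le\Gamma_\alpha V(\psi,\psi')+\Gamma_\alpha W(\mu,\mu').\tag{1}$$
This makes $V$, $W$ and $R+V+W$ convex (Lemma 10).

### 5.1 Deep ReLU setting

The following is our main theorem.

**Theorem 4.** *Let Assumption 3 hold with $\sigma(t)=t_+$, and let $L\ge2$. There are $c_L,C_L>0$, depending only on $L$, such that for all $d\ge1$,*
$$c_L\,d^{(L-1)/2}(\log 2d)^{1/2}\ \le\ 1+\kappa(\mathcal N_L)\ \le\ C_L\,d^{L/2}(\log 2d)^{2L+1}.$$

*Proof.* See Appendix B. ∎

The lower bound comes from small oscillations. A ReLU layer can multiply a signal of small amplitude $a$ by a rapidly oscillating sign pattern, losing only a constant factor. Averaging such products spreads the signal over many more points. Each layer thereby multiplies $\log(1/a)$ by about $d$. The last layer uses the signal to read about $d\log(1/a)$ binary digits of the input, and the cost is at least a constant times the square root of that number.

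The upper bound shows that, apart from this growth in resolution, each layer costs only a power of $\log d$.

### 5.2 Shallow setting

For one hidden layer, we can treat every activation.

**Theorem 5.** *Let Assumption 3 hold. There are $c,C>0$, depending only on a bound for $|\sigma|$ on $[-2,2]$, such that for all $d\ge1$,*
$$c\sum_{k=1}^d\omega\big(k^{-1/2};[-\tfrac32,\tfrac32]\big)\ \le\ 1+\kappa(\mathcal N_1)\ \le\ C+C\sum_{k=1}^\infty\frac d{d+k}\,\omega\big(k^{-1/2};[-2,2]\big).$$

*Proof.* See Appendix C. ∎

The regularizer $W$ in the upper bound is explicit. It is a weighted sum of the expected negative entropies of $\mu$ on the cells of random hyperplane tessellations of a sphere containing a copy of $X$.

## 6 Examples of Predictors and Regularizers

### 6.1 Activations

**Example 6.** Suppose that $\omega(\delta;K)\asymp\delta^\gamma$ as $\delta\to0$ for both intervals in Theorem 5. Then $1+\kappa(\mathcal N_1)$ has order $d^{1-\gamma/2}$ if $0<\gamma<2$, and order $\log 2d$ if $\gamma=2$.

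For $\sigma=t_+^\gamma$ with $0<\gamma\le2$, this hypothesis holds. The lower estimate is $\Delta_\delta^4\sigma(-\delta)=\delta^\gamma$. The upper estimate follows from homogeneity when $|t|\le3\delta$, and from the fourth derivative otherwise. A $\mathcal C^3$ function has $\omega=O(\delta^3)$. Splitting piecewise smooth activations into truncated powers and a $\mathcal C^3$ remainder gives the following table.

| Activation | Order of $1+\kappa(\mathcal N_1)$ |
|---|---|
| ReLU, leaky ReLU, hard tanh | $\sqrt d$ |
| squared ReLU, ELU with unit parameter, softsign | $\log 2d$ |
| tanh, sigmoid, softplus, GELU | $1$ |

### 6.2 Kernel regularizers

Call a pair *quadratic* if $V(\psi)=\|A\psi\|^2$ and $W(\mu)=\|B\mu\|^2$ for linear maps $A,B$ into Hilbert spaces. This covers every choice of squared RKHS norm and squared MMD.

**Proposition 7.** *Let $d\ge4$. If $\mathcal N_1$ has a quadratic admissible pair, then $\sigma$ has $\lfloor d/2\rfloor-1$ continuous derivatives on $(-1,1)$. In particular, ReLU networks have no such pair.*

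*Proof.* See Appendix D.1. ∎

### 6.3 Lipschitz predictors

Every ReLU network in $\mathcal N_L$ is $1$-Lipschitz. A Lipschitz bound alone, such as spectral normalization is designed to provide, does not give a finite cost.

**Proposition 8.** *Let $S=\{\psi:\|\psi\|\le2,\ \operatorname{Lip}(\psi)\le1\}$ and $\psi_0\in S$. Then $\kappa(S)<\infty$ if and only if $d=1$.*

*Proof.* See Appendix D.2. ∎

### 6.4 Interpretations of our analysis

The Jensen–Shannon divergence and the Wasserstein-1 distance are bounded on $\mathcal P(X)$ independently of $d$. They can be absorbed into $W$. Our lower bounds therefore persist if convexity is required only of $R+V+W+J_{\nu_0}$.

We do not claim the Hilbert-norm smoothness that the gradient descent theorem of Furuya et al. requires. However, (1) by itself gives global convergence of exact alternating minimization.

**Proposition 9.** *Let an admissible pair satisfy (1), and let $J_{\nu_0}$ be proper, lower semi-continuous and convex. Put $F=R+3V+3W+J_{\nu_0}$. From any $\mu_0$, let $\psi^n$ minimize $R(\cdot,\mu_n)+3V$, and let $\mu_{n+1}$ minimize $F(\psi^n,\cdot)$. Then*
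$$F(\psi^n,\mu_{n+1})-\min F\le6\cdot4^{-n}\operatorname{osc}W .$$

*Proof.* See Appendix D.3. ∎

## 7 Conclusion

The joint convexity needed in the convex-concave theory of UDA can be achieved for ReLU networks of every depth, though not by kernel regularizers once $d\ge4$. The cost has order $\sqrt d$ for one hidden layer, and its exponent lies in $[(L-1)/2,\,L/2]$ for $L$ hidden layers. We have not determined the exact exponent for $L\ge2$, and we make no claim that the regularizers can be evaluated efficiently.

# Appendix

## A Two Lemmas on Joint Convexity

**Lemma 10.** *Suppose that bounded functions $V,W$ satisfy (1), with $V$ defined on a dense convex subset of $S$. Then their lower semi-continuous envelopes satisfy (1), are admissible, and have no larger oscillations.*

*Proof.* Approximate each of $\psi,\psi',\mu,\mu'$ by a sequence along which $V$ or $W$ tends to its envelope. Since $D$ is continuous, (1) passes to the limit. As in Furuya et al., convexity of the loss gives $\Gamma_\alpha R((\psi,\mu),(\psi',\mu'))\ge\alpha(1-\alpha)D$. Combining this with (1) proves admissibility. ∎

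**Lemma 11.** *Let $(V,W)$ be admissible, and put $\bar V(\psi)=\frac12(V(\psi+1)+V(\psi-1))$. Suppose that all four functions $\psi\pm h\pm1$ lie in $S$ and that $\mu\pm\chi\in\mathcal P(X)$. Then for every integer $q\ge1$,*
$$\Gamma\bar V(\psi+h,\psi-h)+\frac1{q^2}\Gamma W(\mu+\chi,\mu-\chi)\ge\frac1q\Big|\int h\,d\chi\Big|-\frac12\int h^2d\mu .$$

*Proof.* For $c,s\in\{\pm1\}$, the midpoint gap of $R$ at $(\psi+c,\mu)$ in the direction $(h,s\chi)$ is
$$\frac12\int h^2d\mu+s\int(\psi+c-\psi_0)h\,d\chi .$$
Choose $s$ so that $sc\int h\,d\chi=-|\int h\,d\chi|$, with opposite choices for $c=\pm1$. Averaging the two convexity inequalities proves the case $q=1$.

For general $q$, apply this case at $\mu+i\chi/q$ in the direction $\chi/q$, for $|i|<q$. Average with the weights $(q-|i|)/q^2$, which sum to one. The gaps of $W$ telescope to the stated term. ∎

## B Proof of Theorem 4

### B.1 Lower bound

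**Lemma 12.** *Suppose that a finite subset of $X$ is identified with $P\times\{\pm1\}^M$, where $M\le|P|$. Suppose that for each $m\le M$ and $s\in\{\pm1\}^P$ there is $F_{m,s}$ with $F_{m,s}\pm1\in S$ and $F_{m,s}(p,\beta)=a\,s_p\beta_m$. Then, with $\rho=a\sqrt{|P|}$,*
$$\kappa(S)\ge\tfrac12\rho(\sqrt M-\rho).$$

*Proof.* Fix $m$, take $s$ uniform, and reveal its coordinates in order. The conditional expectations of $F_{m,s}$ form a martingale. Its increment at step $p$ is $\pm h$, where $h=a\mathbf 1_p\beta_m$ on the finite set. The expected gaps of $\bar V$ along this martingale sum to at most $\operatorname{osc}V$.

Next fix $p$, take $\beta$ uniform, and reveal its coordinates. The conditional laws of $(p,\beta)$ form a martingale, whose step $m$ leads from $\mu$ to $\mu\pm\chi$. The expected gaps of $W$ sum to at most $\operatorname{osc}W$.

For the two steps indexed by the same $(m,p)$, we have $|\int h\,d\chi|=a$ and $\int h^2d\mu=a^2$, whatever the histories. Summing Lemma 11 over $(m,p)$ gives
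$$M\operatorname{osc}V+|P|q^{-2}\operatorname{osc}W\ge M|P|\,(a/q-a^2/2).$$
Take $q=\lceil\sqrt{|P|/M}\rceil$. ∎

We need three elementary facts.

**(Ridge)** Let $|w|\le1$. Suppose that $w\cdot x$ takes at most $K$ values on $P\subset X$, at mutual distances at least $\tau$, where $0<\tau\le1$. Then every function of $w\cdot x$ on $P$ bounded by $\tau/(4K)$ extends to a member of $\mathcal N_1$. Indeed, the absolute slope changes of its piecewise linear interpolant sum to at most one.

**(Product)** For $u,v\in\mathcal N_l$, put $F=\frac14\big(|\frac{u+v}2|-|\frac{u-v}2|\big)$. Then $F\pm1\in\mathcal N_{l+1}$, because $|z|=z_++(-z)_+$. Where $u=as$ and $v=ag$ with $s,g\in\{0,\pm1\}$, we have $F=asg/4$.

**(Spreading)** Let $g$ be a random function on $P'$. Suppose that its values are four-wise independent, identically and symmetrically distributed on $\{0,\pm1\}$, and nonzero with probability $\beta\ge2/3$. Then the convex hull of the functions $s\otimes g$, for $s\in\{\pm1\}^P$ and all realizations of $g$, contains every function on $P\times P'$ bounded by $1/(3\sqrt{|P'|})$.

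To prove this, let $z\in\mathbb R^{P'}$. We have $\mathbb E(z\cdot g)^2=\beta|z|^2$ and $\mathbb E(z\cdot g)^4\le3\beta|z|^4$. Hölder's inequality gives $\mathbb E|z\cdot g|\ge|z|/3$. Hence every matrix $Z$ with rows $Z_p$ satisfies
$$\max_{s,g}\langle Z,s\otimes g\rangle\ge\sum_p\mathbb E|Z_p\cdot g|\ge\frac{\sum_{p,p'}|Z_{pp'}|}{3\sqrt{|P'|}} ,$$
and the separation theorem finishes the proof.

*Proof of the lower bound.* Constants depend only on $L$, and we may assume that $d$ is large. Use $L+5$ blocks of $n$ coordinates each, where $4\mid n$ and $n\asymp d$. Our points have norm at most $\varrho=(L+5)^{-1/2}$ in each block.

Say that $\mathcal N_l$ *carries* $(P,a)$ if every function on $P$ bounded by $a$ extends to a member of $\mathcal N_l$. By composing with a projection, we may make the extension depend only on the blocks used by $P$.

*First layer.* Let $P=\{\varrho(e_{i_1},\dots,e_{i_6})\}$, so that $|P|=n^6$. For sign vectors $s^1,\dots,s^6$, take $w=(s^1,\dots,s^6)/\sqrt{6n}$. On $P$, the number $w\cdot x$ takes at most seven values and determines $s^1_{i_1}\cdots s^6_{i_6}$. By (Ridge), $cn^{-1/2}s^1\otimes\dots\otimes s^6$ extends to $\mathcal N_1$. Five applications of (Spreading), with independent signs, show that $\mathcal N_1$ carries $(P,a)$ with
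$$a\le n^{-3},\qquad c\le a\sqrt{|P|}\le1.\tag{2}$$

*Middle layers.* Suppose that $\mathcal N_l$ carries $(P,a)$ satisfying (2). Choose an odd prime $q\in[a^{-1/16},2a^{-1/16}]$. Regard the vectors $(1,u,u^2,u^3)$, for $u\in\mathbb F_{q^{n/4}}$, as vectors $p\in\mathbb F_q^n=\{0,\dots,q-1\}^n$. By Vandermonde's determinant, any four are linearly independent. Place the points $\varrho p/(q\sqrt n)$ in a new block, and call this set $P'$.

Let $G:\mathbb F_q\to\{0,\pm1\}$ be odd and vanish only at zero. For uniform $\xi\in\mathbb F_q^n$, the function $g(p)=G(\xi\cdot p)$ meets the hypothesis of (Spreading). By (Ridge) with $w=\xi/(q\sqrt n)$, the function $ag$ extends to $\mathcal N_1$, since
$$\varrho/(4q^4n^2)\ge ca^{11/12}\ge a .$$
By (Product) and (Spreading), $\mathcal N_{l+1}$ carries $(P\times P',a')$, where $a'=a/(12\sqrt{|P'|})$. Thus (2) persists with a smaller constant, and $\log(1/a')\ge\frac n{128}\log(1/a)$.

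*Last layer.* After $L-2$ middle steps, $\mathcal N_{L-1}$ carries $(P,a)$ satisfying (2) and $\log(1/a)\ge cn^{L-2}\log n$. Put $r=\lfloor\frac14\log_2(1/a)\rfloor$. In the last block, take the grid $\varrho\,2^{-r}n^{-1/2}\{0,\dots,2^r-1\}^n$. Binary digits identify it with $\{\pm1\}^M$, where $M=nr\le|P|$.

Each digit $\beta_m$ depends on one coordinate. Since $c4^{-r}n^{-1/2}\ge ca^{2/3}\ge a$, (Ridge) extends $a\beta_m$ to $\mathcal N_1$. By (Product), Lemma 12 applies to $\mathcal N_L$ with amplitude $a/4$. As $M\ge cd^{L-1}\log d$, the lower bound follows. ∎

### B.2 Martingale tools

For a compact convex set $S$ of bounded functions on $X$, define
$$Q(S)=\sup\ \mathbb E\sum_t\|M_t-M_{t-1}\|^2 .$$
The supremum is over finite $S$-valued martingales for the filtration $\mathcal F_t$ generated by independent fair signs $\epsilon_1,\dots,\epsilon_t$.

**Lemma 13.** *Let $Q(S)<\infty$.*

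1. *There is a lower semi-continuous strongly convex $V$ on $S$ with $\operatorname{osc}V\le Q(S)/2$.*
2. *Every $S$-valued martingale on a finite probability space satisfies $\mathbb E\sum_t\|M_t-M_{t-1}\|^2\le2\,\mathbb E[V(M_{\rm end})-V(M_0)]$.*
3. *For finite $A\subset X$, at most $(2|A|+1)^{Q(S)/\delta^2}$ balls of radius $\delta$, for the supremum over $A$, cover $S$.*

*Proof.* Define $V(\psi)$ as $-\frac12$ times the supremum above, restricted to $M_0=\psi$. Joining two martingales by a fair sign gives $\Gamma V(\psi,\psi')\ge\frac18\|\psi-\psi'\|^2$. A bounded midpoint convex function on a segment is convex, so $V$ is strongly convex. Its lower semi-continuous envelope proves (1).

The mean of a finitely valued random vector lies in the relative interior of the convex hull of its values. A subgradient there gives $\mathbb EV(M)-V(\mathbb EM)\ge\frac12\mathbb E\|M-\mathbb EM\|^2$. This proves (2).

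For (3), fix $\psi$ and start from the minimizer $m$ of $V$. If $s(\psi(x)-m(x))>\delta$ for some $x\in A$ and sign $s$, add the constraint $s(\phi(x)-m(x))\ge\delta$ and minimize $V(\phi)$ again. Each step raises the minimum by at least $\delta^2/2$. The process ends within $Q(S)/\delta^2$ steps, and its endpoint is determined by the list of pairs $(x,s)$. ∎

Now work on a finite probability space carrying the signs and $\mathcal F_{t-1}$-measurable points $x_t\in X$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For a sequence $U=(U_t)$ of random variables, define the seminorm
$$\|U\|_*^2=\sum_t\mathbb E\,(\mathbb E_t[U_t\epsilon_t])^2 .$$
For a random function $F$, the notation $\|F\|_*$ refers to $U_t=F(x_t)$. The increments of $\mathbb E[F\mid\mathcal F_t]$ are $\epsilon_t\mathbb E_t[F\epsilon_t]$. Approximating terminal values by finite convex combinations therefore gives
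$$Q(\overline{\operatorname{conv}}\,\mathcal A)=\sup\|F\|_*^2,\tag{3}$$
where the supremum is over all such spaces and points and all $\mathcal A$-valued $F$.

For a random variable $Z$, put $\iota_t(Z)=\mathbb E_t\big[\mathbb E[\epsilon_t\mid\mathcal F_{t-1},Z]^2\big]$. If $U_t$ is determined by $\mathcal F_{t-1}$ and $Z$, the Cauchy–Schwarz and Pinsker inequalities give
$$(\mathbb E_t[U_t\epsilon_t])^2\le\mathbb E_t[U_t^2]\,\iota_t(Z),\qquad\mathbb E\,\iota_t(Z)\le2I(Z;\epsilon_t\mid\mathcal F_{t-1}).\tag{4}$$
If one $Z$ serves for all $t$ and $|U_t|\le\delta$, the chain rule yields
$$\|U\|_*^2\le2\delta^2H(Z).\tag{5}$$

Let $N(\mathcal A,\delta)$ be the least size of a $\delta$-net inside $\mathcal A$, and put
$$\mathcal E_r(\mathcal A)=\sum_{i\ge r}2^{-i}\sqrt{\log N(\mathcal A,2^{-i})}.$$
Let $F_i$ be a nearest point to $F$ in a minimal $2^{-i}$-net. If $T$ is a map that is $2$-Lipschitz for the supremum norm, applying (5) to each $TF_i-TF_{i-1}$ gives
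$$\|TF-TF_r\|_*\le C\mathcal E_r(\mathcal A).\tag{6}$$

Finally, fix $2^{-r}$-nets $X_r$ of $X$ with $X_0=\{0\}$ and $|X_r|\le2^{(r+2)d}$. Let $\pi_r:X\to X_r$ be a Borel nearest-point map, and put $T_r\psi=\psi-\psi\circ\pi_r$. For ReLU, members of $\mathcal N_L$ are $1$-Lipschitz and bounded by $L+2$.

**Lemma 14.** *Put $t_L=(2d)^L$. For all $L,i,r\ge0$,*
$$\log\big(5N(\mathcal N_L,2^{-i})\big)\le(2d)^{C_L}4^i2^{-i/t_L},\qquad Q(T_r\mathcal N_{L+1})\le(2d)^{C_L}2^{-r/t_L}.$$

*Proof.* For $L=0$, the first bound follows from the volume estimate $\log N\le Cd(i+1)$.

Assume the first bound for $L$. We have $N(\mathcal A_{L+1},\delta)\le5N(\mathcal N_L,\delta)$, and $\|T_rf\|\le2^{-r}$ on $\mathcal A_{L+1}$. By (3), (5) and (6), $Q(T_r\mathcal N_{L+1})\le C\mathcal E_r(\mathcal A_{L+1})^2$. Summing a geometric series gives the second bound for $L$.

Given $i$, take $r=\max\{0,\lfloor i/d\rfloor-2\}$, so that $|X_r|\le2^i$. Specify $\psi\in\mathcal N_{L+1}$ on $X_r$, and $T_r\psi$ on $X_{i+2}$, each to accuracy $2^{-i-3}$. Two functions with the same specification differ by at most $2^{-i}$. Lemma 13(3) gives
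$$\log N(\mathcal N_{L+1},2^{-i})\le C_L(i+1)\big(2^i+d\,4^iQ(T_r\mathcal N_{L+1})\big).$$
Since $r\ge i/d-3$ and $i+1\le Ct_{L+1}2^{i/t_{L+1}}$, the first bound follows for $L+1$. ∎

### B.3 Passing through a ReLU

**Lemma 15.** *Let $S$ be a compact convex set of $1$-Lipschitz functions bounded by one. Suppose that $\mathcal E_J(S)\le1$ for an integer $J\ge1$. Then, with an absolute constant $C$,*
$$Q(\overline{\operatorname{conv}}\{\psi_+:\psi\in S\})\le C\,(1+Q(S))\log^4(2dJ).$$

*Proof.* We may take $J$ to be a power of two. Put $v=1+Q(S)$ and $k=\lceil\log_4(2dJ)\rceil$, and take $V$ from Lemma 13. By (3), it suffices to prove $\|\Psi_+\|_*^2\le Ck^4v$ for an $S$-valued $\Psi$.

By (6), replacing $\Psi$ by its nearest point in a minimal $2^{-J}$-net changes $\|\Psi_+\|_*$ by at most $C$. We may therefore assume $H(\Psi)\le4^J$. By (5), any error of size $C2^{-J}$ determined by $\mathcal F_{t-1}$ and $\Psi$ is now negligible. In particular, we may assume $x_t\in X_J$.

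*Step 1: questions.* Suppose we are given a random vector $\Phi$, a set $A$ of its coordinates, an accuracy $\delta$, and some current information. Let $m$ be the conditional mean of $\Phi$. A *question* reveals the first pair $(x,s)\in A\times\{\pm1\}$, in a fixed order, with $s(\Phi(x)-m(x))>\delta$. If there is no such pair, it reveals "none".

Call any other answer a *hit*. A hit moves the conditional mean by more than $\delta$. So Lemma 13(2) bounds the expected number of hits, and on a finite space only finitely many can occur. The answer has entropy at most $\log(2|A|+1)$. If a hit has conditional probability $p$, this entropy is also at most $p\log(2e|A|/p)$.

Let $c_j$ be trivial for $j\le0$. For $j\ge1$, obtain $c_j$ from $c_{j-1}$ by questioning $\Psi$ on $X_J$, with accuracy $2^{-j}$, until the answer is "none". Put $\Psi_j=\mathbb E[\Psi\mid c_j]$ and $v_j=\mathbb EV(\Psi_j)$. The sequence $v_j$ is nondecreasing, with total increase at most $v$. On $X_J$,
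$$|\Psi-\Psi_j|\le2^{1-j},\qquad|\Psi_i-\Psi_j|\le2^{1-j}\quad(i\ge j).$$
Counting hits gives $H(c_j\mid c_{j-1})\le CdJ\,(1+4^j(v_j-v_{j-1}))$. Since $dJ\le4^k$,
$$\sum_j4^{-j-k}H(c_j)\le Cv.\tag{7}$$

*Step 2: decomposition.* Suppressing $t$, write $y=\Psi(x_t)$ and $y_j=\Psi_j(x_t)$. Put
$$\theta(u)=\min\{1,(u-8)_+\},\qquad\beta_j=\theta(2^jy_j)-\theta(2^{j-1}y_{j-1}).$$
If $\beta_j\ne0$, then $6<2^jy<22$, so this happens for at most two indices. Also $\theta(y_0)=0$ and $|y_+-\theta(2^Jy_J)y_{J+k}|\le C2^{-J}$. Up to a negligible error, $y_+$ therefore equals
$$U'_t+U''_t,\qquad U'_t=\sum_{j=1}^J\beta_j(y_{J+k}-y_{j+k}),\qquad U''_t=\sum_{j=1}^J\beta_jy_{j+k}.$$

*Step 3: the term $U'$.* Split each $[j,J]$ into at most $1+\log_2J\le Ck$ dyadic intervals with integer endpoints. Then
$$U'_t=\sum_{[a,b]}m_{ab}(y_{b+k}-y_{a+k}),\qquad\sum_{[a,b]}m_{ab}^2\le Ck,$$
where $m_{ab}$ is determined by $\mathcal F_{t-1}$ and $c_a$. Put $A_{t,ab}=\mathbb E[(y_{b+k}-y_{a+k})\epsilon_t\mid\mathcal F_{t-1},c_a]$. By Cauchy–Schwarz,
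$$\|U'\|_*^2\le Ck\sum_{[a,b]}\sum_t\mathbb EA_{t,ab}^2 .$$

For $i\ge a$, consider the martingale $M_t=\mathbb E[\Psi_i\mid\mathcal F_t,c_a]$. Given $\mathcal F_{t-1}$ and $c_a$, the covariance of $y_i$ and $\epsilon_t$ is the conditional mean of $(M_t-M_{t-1})(x_t)\epsilon_t$. By Lemma 13(2), its expected squares sum to at most $2(v_i-v_a)$.

Now $A_{t,ab}$ is a difference of two such covariances, plus a term bounded by $2^{1-a-k}|\mathbb E[\epsilon_t\mid\mathcal F_{t-1},c_a]|$. With (4), we obtain
$$\sum_t\mathbb EA_{t,ab}^2\le C\big(v_{b+k}-v_a+4^{-a-k}H(c_a)\big).$$
For each of the at most $Ck$ lengths, the intervals $[a,b+k]$ cover any unit interval at most $k+1$ times. Together with (7), this gives $\|U'\|_*^2\le Ck^3v$.

*Step 4: further questions.* Fix $j$. Put $\Phi=(\Psi_{j-1},\Psi_j,\Psi_{j+k})$ and $Y_t=\Phi(x_t)\in\mathbb R^3$. We define records $Z_t^r$ for $0\le r\le2k$, starting from $Z_t^{-1}=Z_0^r=c_{j-k}$.

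Begin with the information $\mathcal F_{t-1},Z_{t-1}^r,Z_t^{r-1}$. Question the three coordinates $Y_t$ of $\Phi$ with accuracy $2^{-j-r}$. Stop after an answer "none". Also stop, without asking, if the next question has hit probability at most $4^{-3k}$. The record $Z_t^r$ consists of $Z_{t-1}^r$, $Z_t^{r-1}$ and these answers.

Let $Y_t^r$ be the conditional mean used in the last question, whether or not it was asked. Then
$$\mathbb P\big(|Y_t-Y_t^r|_\infty>2^{-j-r}\mid\mathcal F_{t-1}\big)\le4^{-3k}.\tag{8}$$

For fixed $r$, the information increases throughout all times and questions. The conditional means of $\Phi$ thus form a single martingale, each of whose components starts at $\Psi_{j-k}$. Put $B_j=v_{j+k}-v_{j-k}$. The expected total number of hits at level $r$ is at most $6\cdot4^{j+r}B_j$. Each question that is asked has entropy at most $Ck$ times its hit probability.

Let $e_r=\sum_tH(Z_t^r\mid Z_{t-1}^r,\mathcal F_{t-1})$. Since $Z_{t-1}^r$ contains $Z_{t-1}^{r-1}$, we get $e_r\le e_{r-1}+Ck4^{j+r}B_j$, with $e_{-1}=0$. Telescoping $H(Z_t^r\mid\mathcal F_t)$ now gives
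$$\sum_tI(Z_t^r;\epsilon_t\mid\mathcal F_{t-1})\le H(c_{j-k})+e_r\le H(c_{j-k})+Ck4^{j+r}B_j .$$

All records at time $t$ are determined by $\mathcal F_{t-1}$ and $c_{j+k}$. Add a final level with $Z_t^{2k+1}=c_{j+k}$ and $Y_t^{2k+1}=Y_t$. Its total information is at most $H(c_{j+k})$. Restoring the index $j$, and using (4), (7) and $\sum_jB_j\le2kv$, we find
$$\sum_t\sum_{j=1}^J\sum_{r=0}^{2k+1}4^{-j-r}\,\mathbb E\,\iota_t(Z_t^{j,r})\le Ck^3v.\tag{9}$$

*Step 5: the term $U''$.* We have $\beta_jy_{j+k}=g_j(Y_t)$, where
$$g_j(u)=\big(\theta(2^ju_2)-\theta(2^{j-1}u_1)\big)\bar u_3$$
and $\bar u_3$ is $u_3$ clipped to $[-24\cdot2^{-j},24\cdot2^{-j}]$. The function $g_j$ is $C$-Lipschitz and bounded by $C2^{-j}$. It vanishes within distance $2^{-j}$ of $Y_t$ unless $5\le2^jy\le23$. Let $p_{t,j}$ be the probability of this last event given $\mathcal F_{t-1}$. Then $\sum_jp_{t,j}\le3$.

Write $g_j(Y_t)=\sum_{r=0}^{2k+1}U_{t,j,r}$, where $U_{t,j,0}=g_j(Y_t^0)$ and $U_{t,j,r}=g_j(Y_t^r)-g_j(Y_t^{r-1})$. Each term is determined by $\mathcal F_{t-1}$ and $Z_t^{j,r}$. By (8),
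$$\mathbb E_tU_{t,j,r}^2\le C4^{-j-r}(p_{t,j}+4^{-k}).$$
Since $J\le4^k$, we have $\sum_{j,r}(p_{t,j}+4^{-k})\le Ck$. By (4) and Cauchy–Schwarz,
$$(\mathbb E_t[U''_t\epsilon_t])^2\le Ck\sum_{j,r}4^{-j-r}\iota_t(Z_t^{j,r}).$$
By (9), $\|U''\|_*^2\le Ck^4v$. ∎

### B.4 Upper bound

We have $Q(\mathcal N_0)\le4$, by orthogonality of martingale increments in $(w,b)$. By Lemma 14, the set $\mathcal N_L/(L+2)$ satisfies the hypothesis of Lemma 15 with $J\le(2d)^{C_L}$.

An $\mathcal A_{L+1}$-valued random function can be written as $c+\Psi^0+\Psi^1_+-\Psi^2_+$, with $|c|\le1$ and each $\Psi^i\in\mathcal N_L$. By (3), Lemma 15 and induction,
$$Q(\mathcal N_L)\le C_L(\log2d)^{4L}.\tag{10}$$

For $\psi,\psi'\in\mathcal N_L$, put $h=\psi-\psi'$ and $g=\frac12(\psi+\psi')-\psi_0$. The function $g$ is $2$-Lipschitz and bounded by $2L+4$. For $r_0\ge1$, expand
$$gh=(gh)\circ\pi_{r_0}+\sum_{r\ge r_0}\big[(gh)\circ\pi_{r+1}-(gh)\circ\pi_r\big].$$
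Let $|\chi|_r$ be the $\ell_1$ norm of the image of $\chi=\mu-\mu'$ under $(\pi_r,\pi_{r+1})$. Then
$$|D|\le C_L\|h\|\,|\chi|_{r_0}+C_L\sum_{r\ge r_0}\big(\|T_rh\|+\|T_{r+1}h\|+2^{-r}\|h\|\big)|\chi|_r .$$

Each term has the form $\|Th\|\,|\chi|_r$ with $T$ linear, and is at most $\frac\lambda2\|Th\|^2+\frac1{2\lambda}|\chi|_r^2$. To control it in (1), take $\lambda V\circ T$, with $V$ given by Lemma 13 for $T\mathcal N_L$. Pair this with $-\lambda^{-1}$ times the entropy of the image of $\mu$ under $(\pi_r,\pi_{r+1})$. For the best $\lambda$, the total oscillation is at most $C\sqrt{d(r+1)Q(T\mathcal N_L)}$.

Summing these pairs and applying Lemma 10 gives
$$\kappa(\mathcal N_L)\le C_L\sqrt{d\,r_0\,Q(\mathcal N_L)}+C_L\sum_{r\ge r_0}\sqrt{d(r+1)Q(T_r\mathcal N_L)} .$$
By Lemma 14, the series is at most one for $r_0=\lceil C_Ld^{L-1}\log2d\rceil$ with $C_L$ large enough. With (10), this proves Theorem 4. ∎

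## C Proof of Theorem 5

Constants in this appendix depend only on a bound for $|\sigma|$ on $[-2,2]$.

### C.1 Upper bound

Lift inputs and parameters to unit vectors in $\mathbb R^{d'}$, where $d'=d+3$:
$$\tilde x=\tfrac1{\sqrt2}\big(x,1,\sqrt{1-|x|^2},0\big),\qquad\tilde w=\tfrac1{\sqrt2}\big(w,b,0,\sqrt{2-|w|^2-b^2}\big).$$
Then $w\cdot x+b=2\tilde w\cdot\tilde x$.

A *tessellation of intensity $\lambda$* is the random map $\zeta(u)=(\operatorname{sgn}g_l\cdot u)_{l\le N}$. Here $N$ is Poisson with mean $\lambda$, the $g_l$ are independent standard Gaussian vectors, and $\operatorname{sgn}0=1$. This map takes at most $2^N$ values. By the Sauer–Shelah lemma, it takes at most $(eN/d')^{d'}$ values when $N\ge d'$. By Jensen's inequality, the expected logarithm of the number of values is at most $2d'\log(1+\lambda/d')$.

**Lemma 16.** *Let $p$ be a polynomial of degree at most $n$, where $n\ge1$, bounded by one on $[-2,2]$. There is a function $\Phi$ on finite sign strings, bounded by $e^2$, such that*
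$$p(2u\cdot v)=\mathbb E\,\Phi(\zeta(u)\zeta(v))$$
*for all unit vectors $u,v$. Here $\zeta$ has intensity $n^2+2$, and strings are multiplied coordinatewise.*

*Proof.* Put $m=n^2$ and $T(\vartheta)=p(2\sin\vartheta)$. Consider the operators $1\pm\frac\pi{2m}\partial$ on trigonometric polynomials of degree at most $n$. By Taylor's formula and Bernstein's inequality $\|f''\|\le n^2\|f\|$, each differs from a translation by at most $\pi^2/(8m)$ in norm. So each has norm at most $1+2/m$. Define
$$\Phi(z_1,\dots,z_N)=e^2(1+2/m)^{-N}\Big[\prod_{l\le N}\big(1+\tfrac{\pi z_l}{2m}\partial\big)T\Big](0).$$
The prefactor converts the Poisson law of mean $m+2$ into that of mean $m$. The coordinates of $\zeta(u)\zeta(v)$ are independent with mean $2\vartheta/\pi$, where $\vartheta=\arcsin(u\cdot v)$. The expectation is therefore $(e^{\vartheta\partial}T)(0)=T(\vartheta)$. ∎

Write $\omega(\delta)=\omega(\delta;[-2,2])$ and $\Lambda(s)=d\log(1+s/d)$. For $j\ge0$, let $n_j$ be the least positive integer with $\Lambda(n_j^2)\ge2^{j+5}$. Then $n_j\ge6$, and concavity gives $\Lambda(n_j^2)\le2^{j+7}$.

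Put $\varepsilon_0=1$ and $\varepsilon_j=\omega(1/n_{j-1})$. On the set where $2^{j+4}\le\Lambda(s)<2^{j+5}$, we have $s\le n_j^2$. Hence
$$\sum_j2^j\varepsilon_j\le1+\int_0^\infty\omega(s^{-1/2})\Lambda'(s)\,ds\le C+\sum_{k\ge1}\frac d{d+k}\,\omega(k^{-1/2}).\tag{11}$$
We may assume that this is finite.

Members of $\mathcal A_1$ have the form $f(2\tilde w\cdot\tilde x)$, with $f$ among the five functions $\mathrm{id},\pm1\pm\sigma$. For two of these, $f$ and $f'$, telescope the products of their Jackson polynomials of degrees $n_j$. This writes $f(s)f'(s')$ as a uniformly convergent series. Its $j$th term is a sum of at most two products of polynomials of degree at most $n_j$, whose norms multiply to at most $C\varepsilon_j$.

Apply Lemma 16 to the two factors with independent tessellations. Together these form a tessellation $\zeta_j$ of intensity $2n_j^2+4$.

For a finitely supported law $a$ of $(f,w,b)$, let $\psi_a$ be the corresponding average of members of $\mathcal A_1$. Let $\hat a_j$ be the law of $(f,\zeta_j(\tilde w))$ under $a$, and let $\hat\mu_j$ be the law of $\zeta_j(\tilde x)$ under $\mu$. For each fixed $g\in\mathcal A_1$, the representation gives
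$$\Big|\int g\,(\psi_a-\psi_{a'})\,d(\mu-\mu')\Big|\le C\sum_j\varepsilon_j\,\mathbb E\big[\|\hat a_j-\hat a'_j\|_1\|\hat\mu_j-\hat\mu'_j\|_1\big].$$
This extends to $g\in\mathcal N_1$ by convexity. It therefore bounds $|D|$, with a constant $C_1$. Define
$$W(\mu)=-C_1\sum_j\varepsilon_j\,\mathbb EH(\hat\mu_j),\qquad V(\psi)=\inf_{a:\psi_a=\psi}\Big(-C_1\sum_j\varepsilon_j\,\mathbb EH(\hat a_j)\Big).$$
Strong convexity of $-H$ gives (1) at the level of the laws $a,a'$. Taking infima gives (1) for $V$. Each expected entropy lies in $[0,C2^j]$. Lemma 10 and (11) finish the proof. ∎

### C.2 Lower bound

We use a discrete Landau–Kolmogorov inequality. Let $K\subset[-2,2]$ have length one, and write $\omega=\omega(\delta;K)$. If $0\le\tau\le\delta$ and $[t-\tau,t+\tau]\subset K$, then
$$|\Delta_\tau^2\sigma(t)|^2\le C_2(\omega+\delta^4),\tag{12}$$
with a constant $C_2\ge1$.

To prove it, assume by symmetry that $[t,t+\frac12]\subset K$, and put $u_i=\Delta_\tau^2\sigma(t+i\tau)$. For an integer $1\le N\le1/(6\delta)$ and $0\le i<3N$, we have $|u_i-u_0-i(u_1-u_0)|\le i^2\omega/2$. Use the identity
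$$\sum_{|i|<N}(N-|i|)u_{l+i}=\Delta_{N\tau}^2\sigma(t+l\tau)$$
at $l=N$ and $l=2N$, and eliminate $u_1-u_0$. This gives $|u_0|\le C(N^{-2}+N^2\omega)$. Take $N=\lfloor\min\{\omega^{-1/4},1/(6\delta)\}\rfloor$. If this is zero, (12) is trivial.

*Symmetrization.* Let $(V,W)$ be admissible. Fix $b\in[-1,1]$, and put $K=[b-\frac12,b+\frac12]$ and $\eta=1/C_2$. For $a\in\mathcal P(X)$, now let $\psi_a(x)=\eta\int\sigma(w\cdot x+b)\,da(w)$.

Average $a\mapsto\bar V(\psi_a)$ and $W$ over the orthogonal group, obtaining invariant functions $\tilde V$ and $\tilde W$. The right side of Lemma 11 is unchanged when weights and inputs are rotated together. So that lemma also holds for $\tilde V$ and $\tilde W$.

*Boxes.* For $k\ge1$, let $m$ be the least power of two with $m\ge k$. A *box of type $k$* is the law of $z+\sum_{i\le k}s_ie_i$ with independent fair signs $s_i$, where:

- the vectors $z,e_1,\dots,e_k$ are orthogonal, and $|z|^2=3/4$;
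- the first $2k-m$ edges $e_i$ have squared length $1/(4m)$;
- the other $m-k$ edges have squared length $1/(2m)$.

A box is supported on the unit sphere. Boxes of one type are congruent, so $\tilde V$ and $\tilde W$ are constant on them. Let $\gamma_k$ be the sum of these two constants.

For $k\ge2$, conditioning on $s_1s_2=\pm1$ replaces $e_1,e_2$ by the single edge $e_1\pm e_2$. This writes a box of type $k$ as the midpoint of two boxes of type $k-1$. The corresponding gaps of $\tilde V$ and $\tilde W$ sum to $\gamma_{k-1}-\gamma_k$.

*Placing two boxes.* Let $2\le k\le d/2-1$ and $\tau\le\delta_k=1/(8\sqrt k)$, and suppose that $[t-2\tau,t+2\tau]\subset K$. Choose edges $e_i$ for $a$ and $e'_i$ for $\mu$, with all $2k$ edges orthogonal. Take the centers
$$z=y+2m\tau(e_1'+e_2'),\qquad z'=y'+2m\tau(e_1+e_2).$$
Here $y,y'$ lie in a plane orthogonal to all the edges, with $|y|^2=|y'|^2=\frac34-2m\tau^2\ge\frac12$ and $y\cdot y'=t-b$. On the two boxes,
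$$w\cdot x+b=t+\tfrac\tau2(s_1+s_2+s_1'+s_2').$$
Split both boxes as above. On the support of $\mu$, we get $h=\frac\eta4\Delta_\tau^2\sigma\big(t+\frac\tau2(s_1'+s_2')\big)$. Hence $\int h\,d\chi=\frac\eta{16}\Delta_\tau^4\sigma(t)$.

Apply Lemma 11 with $q=1$, use (12), and take the supremum over $t$ and $\tau$. This yields
$$\gamma_{k-1}-\gamma_k\ge\frac\eta{32}\big(\omega(\delta_k;K)-\delta_k^4\big).$$
The left sides telescope, and $\sum_k\delta_k^4<\infty$. Thus
$$\sum_{2\le k\le d/2-1}\omega(\delta_k;K)\le C(1+\operatorname{osc}V+\operatorname{osc}W).$$

Every subinterval of $[-\frac32,\frac32]$ of length at most $\frac12$ lies in $K$ for some $b\in\{0,\pm\frac12,\pm1\}$. Sum over these five values, and use $\omega(8\delta;\cdot)\le8^4\omega(\delta;\cdot)$. The terms are bounded and nonincreasing in $k$, so extending the range to $1\le k\le d$ changes only the constants. ∎

## D Proofs in Section 6

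### D.1 Proof of Proposition 7

Take unit vectors $u_1,\dots,u_m$ and $z\in\mathbb R^m$. Put
$$h(x)=\sum_iz_i\sigma(u_i\cdot x),\qquad\chi=\sum_iz_i(\delta_{u_i}-\delta_0).$$
For small $s>0$, apply Lemma 11 with $q=1$, $\psi=0$, directions $sh$ and $s\chi$, and $\mu=\delta_0+s\sum_i|z_i|(\delta_{u_i}-\delta_0)$. Divide by $s^2$ and let $s\to0$. With $G_{il}=\sigma(u_i\cdot u_l)-\sigma(0)$, we obtain
$$|z^\top Gz|\le\|Ah\|^2+\|B\chi\|^2+\tfrac12h(0)^2 .$$
The right side is a quadratic form in $z$. Its diagonal entries are uniformly bounded, because $V$ and $W$ are bounded. Summing over an orthonormal eigenbasis shows that $G$ has trace norm at most $Cm$.

Partition the sphere into $m$ cells of equal measure and small diameter, and choose one $u_i$ in each. The resulting step kernels define operators of trace norm at most $C$ for the uniform probability measure. They converge uniformly to $\sigma(u\cdot v)-\sigma(0)$, so this kernel is trace class.

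By the addition theorem for spherical harmonics, its expansion in Gegenbauer polynomials, normalized to equal one at $1$, has absolutely summable coefficients. Separating signs writes it as a difference of two continuous isotropic positive definite kernels on $\mathbb S^{d-1}$. By Ziegel (2014, Theorem 1.2), such kernels have $\lfloor(d-2)/2\rfloor$ continuous derivatives in the angle on $(0,\pi)$. ∎

### D.2 Proof of Proposition 8

Let $d=1$, and let $F_\mu$ be the distribution function of $\mu$ on $[-1,1]$. Integration by parts gives $|D|\le C\|\psi-\psi'\|_{H^1}\|F_\mu-F_{\mu'}\|_{L^2}$. So multiples of $\|\psi\|_{H^1}^2$ and $\|F_\mu\|_{L^2}^2$ satisfy (1), and both are bounded.

Let $d\ge2$, and suppose that $(V,W)$ is admissible. Divide $[0,\frac12]^2\times\{0\}$ into squares $B$ of side $2^{-j}$, with left and right halves $B^\pm$. Let $w_j$ be the average, over these squares, of the gap $\Gamma W$ between the uniform laws on $B^+$ and $B^-$.

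The function $W$ is convex, since $R$ is linear in $\mu$. The average of $W$ over the uniform laws on the squares therefore increases by at least $w_j$ from level $j$ to level $j+1$. Hence $w_j\to0$.

Let $h_B=\operatorname{dist}(\cdot,\mathbb R^2\setminus B^+)-\operatorname{dist}(\cdot,\mathbb R^2\setminus B^-)$, as a function of the first two coordinates. All functions $\pm1+\sum_B\pm h_B$ belong to $S$. Reveal the signs one at a time, as in Lemma 12, and pair $h_B$ with the splitting of $B$. Then $\int h_B\,d\chi=c2^{-j}$ with an absolute $c>0$, and $\|h_B\|\le2^{-j}$.

Fix $l\le j$, and sum Lemma 11 with $q=2^{j-l}$ over the $4^{j-1}$ squares:
$$4\operatorname{osc}V+4^lw_j\ge c\,2^l-\tfrac12 .$$
Letting $j\to\infty$ and then $l\to\infty$ gives a contradiction. ∎

### D.3 Proof of Proposition 9

All minimizers exist by compactness. Let $(\psi_*,\mu_*)$ minimize $F$. Put $v_n=\Gamma V(\psi^n,\psi_*)$, $w_n=\Gamma W(\mu_n,\mu_*)$ and $D_n=D(\psi^n,\psi_*;\mu_n,\mu_*)$.

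If $u$ minimizes $f$, then $f(u')-f(u)\ge2\Gamma f(u,u')$. Apply this to the problems solved by $\psi^n$ and by $\psi_*$, and add. With (1), we obtain
$$12v_n\le|D_n|\le4(v_n+w_n).$$
Thus $v_n\le w_n/2$. The same argument for $\mu_{n+1}$ and $\mu_*$ gives $w_{n+1}\le v_n/2$. Hence $w_n\le4^{-n}\operatorname{osc}W$.

Finally, the optimality of $\mu_{n+1}$ and of $\psi^n$ gives
$$F(\psi^n,\mu_{n+1})-\min F\le F(\psi^n,\mu_*)-F(\psi_*,\mu_*)\le|D_n|\le6w_n .\qquad∎$$
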